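\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\loss}{\KL(p\,\|\,\hat p^1)}
\newcommand{\eqdef}{\triangleq}

\title{A Short Proof of Concentration for the Laplace Estimator\\ in KL Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonne, Sun, and Suresh showed that the KL loss of the Laplace estimator, on $n$ samples over $k$ symbols, exceeds its mean by at most $\tilde O(\sqrt k/n)$ with high probability when $n\ge k$. We give a one-page proof of their theorem that uses no Poissonization. It keeps their leading constant and removes both of their additive error terms, so the rate holds for every $n$. Changing one step of the proof also sharpens the logarithmic factors.
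\end{abstract}

\section{Introduction}

When a discrete distribution is estimated from samples, how far can the Kullback--Leibler (KL) loss rise above its expectation? Canonne, Sun, and Suresh~\cite{CSS} answered this question for the Laplace estimator, up to logarithmic factors. This note gives a short and elementary proof of their result.

We first fix notation. Let $p$ be a distribution on $[k]=\{1,\dots,k\}$, and let $N_i$ count the occurrences of symbol $i$ among $n\ge1$ independent samples from $p$. The loss of an estimate $q$ is
\[
\KL(p\,\|\,q)=\sum_{i=1}^k p_i\log\frac{p_i}{q_i},
\]
where logarithms are natural and $0\log0=0$. Throughout, $\delta\in(0,1)$ and $k\ge2$; for $k=1$ the loss is identically zero.

\paragraph{The Laplace estimator.}
The empirical frequencies have infinite loss as soon as the sample misses a symbol in the support of $p$. The \emph{Laplace estimator} prevents this by adding one to each count:
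\[
\hat p^1_i=\frac{N_i+1}{n+k},\qquad i\in[k].
\]
Its expected loss is at most $(k-1)/n$ for every $p$; see~\cite{MG}.

\paragraph{Known concentration bounds.}
Bhattacharyya, Gayen, Price, and Vinodchandran~\cite{BGPV} bounded the loss by $O(\frac kn\log n\log\frac k\delta)$ with probability $1-\delta$. Han, Jana, and Wu~\cite[Lemma~17]{HJW} obtained $\frac{2k}n+O(\frac{\sqrt k}n\log^3\frac1\delta)$. The main theorem of~\cite{CSS} (Theorem~2 there) has the exact mean as its first term: with probability at least $1-\delta$,
\begin{equation}\label{eq:css}
\loss\le\EE[\loss]+\frac{6\sqrt{k\log^5(4k/\delta)}}{n}+\frac{311}{n}+\frac{160k}{n^{3/2}}.
\end{equation}
More recently, Mourtada~\cite[Theorem~1]{Mourtada} bounded the loss by $O\big((k+\log\frac1\delta\log\log\frac1\delta)/n\big)$, which is the optimal order for this estimator. The bounds of~\cite{HJW,Mourtada} are not centered at the mean and do not imply~\eqref{eq:css}. The original proof of~\eqref{eq:css} is the only one we know of.

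We prove~\eqref{eq:css} without its last two terms.

\begin{theorem}[Main theorem; see Theorem~\ref{thm:main}]\label{thm:intro}
For all $n$, $k$, and $p$, with probability at least $1-\delta$,
\[
\loss\le\EE[\loss]+\frac{6\sqrt{k\log^5(4k/\delta)}}{n}.
\]
\end{theorem}

Section~\ref{sec:analysis} contains the whole proof. Apart from the Markov and Cauchy--Schwarz inequalities, the only result it quotes is Hoeffding's lemma. Section~\ref{sec:sharper}, which is not needed for Theorem~\ref{thm:intro}, refines the argument to a bound that also contains Mourtada's, up to the value of the constant.

\begin{remark}
The proof combines ideas from two papers. From~\cite{CSS} we take the decomposition of the loss into nonnegative terms, the chi-squared bound on each term, and the truncation. From Agrawal~\cite{Agrawal} we take the device of splitting each term into two monotone pieces and then using the negative association of the counts. Agrawal introduced it for the reverse divergence $\KL(\hat p\,\|\,p)$ of the empirical distribution, whose terms have uniformly exponential tails. Our terms have heavier tails. The observation made here is that truncation removes this obstacle while preserving monotonicity, which makes Poisson sampling unnecessary.
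\end{remark}

\section{Analysis sketch}

After a deterministic shift, $n\cdot\loss$ is a sum of $k$ nonnegative terms $f_i(N_i)$. With high probability, every term is at most some $\alpha=O(\log^2(k/\delta))$. If the counts were independent, we could truncate the terms at $\alpha$ and obtain deviations of order $\alpha\sqrt k$ from the following classical estimate.

\begin{lemma}[Hoeffding's lemma~\cite{Hoeffding}]\label{lem:hoeffding}
If a random variable $Y$ takes values in $[0,\alpha]$, then $\EE[e^{t(Y-\EE[Y])}]\le e^{t^2\alpha^2/8}$ for all $t\in\RR$.
\end{lemma}

The counts are not independent, since they sum to $n$, and most of the work in~\cite{CSS} addresses this point. There, the sample size is replaced by a Poisson variable. The means in the two models are then compared through a binomial--Poisson coupling and a series of inverse-moment estimates, which produce the last two terms of~\eqref{eq:css}. Finally, the tail bound is transferred back at the price of a factor $3\sqrt n$ in probability.

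We keep the sample size fixed, so there is nothing to compare or transfer. When one count is large the others tend to be small, and for sums of \emph{monotone} functions of the counts this dependence can only reduce exponential moments. The function $f_i$ is not monotone, but it decreases to zero and then increases. This leads to three steps.
\begin{enumerate}
\item Use a binomial tail bound to show that all terms are at most $\alpha$ with high probability.
\item Split each term into its decreasing and increasing pieces, and truncate both at $\alpha$.
\item Apply Hoeffding's bound once to the decreasing pieces and once to the increasing pieces.
\end{enumerate}

The first and third steps use two standard facts, which we state here and prove in the next section. One is a form of Okamoto's inequality~\cite{Okamoto}. The other expresses the negative association of multinomial counts~\cite{JP,DR}.

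\begin{lemma}\label{lem:tail}
If $N\sim\Bin(n,q)$ and $\lambda=nq$, then $\Pr(|\sqrt N-\sqrt\lambda|>r)\le2e^{-r^2}$ for all $r>0$.
\end{lemma}

\begin{lemma}\label{lem:monotone}
Let $g_1,\dots,g_k\colon\{0,\dots,n\}\to[0,\alpha]$ be all nondecreasing or all nonincreasing, and let $G=\sum_i g_i(N_i)$. Then, for all $t>0$,
\begin{equation}\label{eq:product}
\EE[e^{tG}]\le\prod_{i=1}^k\EE[e^{tg_i(N_i)}].
\end{equation}
Consequently, for every $\ell>0$, we have $G\le\EE[G]+\alpha\sqrt{k\ell/2}$ with probability at least $1-e^{-\ell}$.
\end{lemma}

\section{Analysis}\label{sec:analysis}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
We may assume $\lambda>0$. Fix a sign, and put $s=\sqrt\lambda\pm r$ and $z=s/\sqrt\lambda$. If $s\le0$, the event $\pm(\sqrt N-\sqrt\lambda)>r$ is empty. Otherwise it implies $z^{N-s^2}\ge1$. By Markov's inequality and $1+u\le e^u$, its probability is then at most
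\[
\EE[z^{N-s^2}]=(1+q(z-1))^n(1/z)^{s^2}\le e^{\lambda(z-1)+s^2(1/z-1)}=e^{-(s-\sqrt\lambda)^2}=e^{-r^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
We may assume that all $p_j<1$, as otherwise $G$ is constant. Let $G_j=\sum_{i\le j}g_i(N_i)$. Given $N_j=m$, the other counts are those of $n-m$ independent samples from $p$ conditioned to avoid $j$. Deleting a sample increases no count, so
\[
a(m)=\EE[e^{tG_{j-1}}\mid N_j=m]\qquad\text{and}\qquad b(m)=e^{tg_j(m)}
\]
are monotone in opposite directions. For an independent copy $N_j'$ of $N_j$, this gives
\[
2\Cov(a(N_j),b(N_j))=\EE\big[(a(N_j)-a(N_j'))(b(N_j)-b(N_j'))\big]\le0.
\]
That is, $\EE[e^{tG_j}]\le\EE[e^{tG_{j-1}}]\,\EE[e^{tg_j(N_j)}]$, and~\eqref{eq:product} follows by induction. By~\eqref{eq:product}, Lemma~\ref{lem:hoeffding}, and Markov's inequality, $\Pr(G>\EE[G]+u)\le e^{kt^2\alpha^2/8-tu}$. Take $u=\alpha\sqrt{k\ell/2}$ and $t=4u/(k\alpha^2)$.
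\end{proof}

The next statement implies Theorem~\ref{thm:intro}, and hence~\eqref{eq:css}, because $\log(4/\delta)\le\log(4k/\delta)$.

\begin{theorem}\label{thm:main}
For all $n$, $k$, and $p$, with probability at least $1-\delta$,
\[
\loss\le\EE[\loss]+\frac{6\log^2(4k/\delta)\sqrt{k\log(4/\delta)}}{n}.
\]
\end{theorem}

\begin{proof}
Write $\ell=\log(4/\delta)$, $L=\log(4k/\delta)$, and $\lambda_i=np_i$. Define
\[
f_i(m)\eqdef\lambda_i\log\frac{\lambda_i}{m+1}+m+1-\lambda_i,\qquad F\eqdef\sum_{i=1}^k f_i(N_i).
\]
Since $\sum_iN_i=\sum_i\lambda_i=n$, we have $n\cdot\loss=F+n\log(1+k/n)-k$. It therefore suffices to show that $F\le\EE[F]+6L^2\sqrt{k\ell}$ with probability at least $1-\delta$.

\emph{Step 1: bounding the terms.}
Let $\mathcal E$ be the event that $|\sqrt{N_i}-\sqrt{\lambda_i}|\le\sqrt L$ for all $i$. By Lemma~\ref{lem:tail}, it fails with probability at most $2ke^{-L}=\delta/2$. On $\mathcal E$ we have $|N_i-\lambda_i|\le\sqrt L\,(2\sqrt{N_i}+\sqrt L)$. Using $\log u\le u-1$, then this bound, and then Cauchy--Schwarz, we get
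\[
f_i(N_i)\le\frac{(N_i+1-\lambda_i)^2}{N_i+1}
\le\frac{\big(2\sqrt L\sqrt{N_i}+(L+1)\big)^2}{N_i+1}
\le4L+(L+1)^2\eqdef\alpha.
\]

\emph{Step 2: splitting and truncating.}
As a function of real $m>-1$, $f_i$ has derivative $1-\lambda_i/(m+1)$. It thus decreases to the value $0$ at $m+1=\lambda_i$ and increases afterwards. (If $\lambda_i=0$, then $f_i(m)=m+1$.) Hence
\[
g_i^-(m)\eqdef\min(f_i(m),\alpha)\,\mathbf 1\{m+1<\lambda_i\},\qquad
g_i^+(m)\eqdef\min(f_i(m),\alpha)\,\mathbf 1\{m+1\ge\lambda_i\}
\]
take values in $[0,\alpha]$ and are nonincreasing and nondecreasing, respectively. Let $G^\pm=\sum_ig_i^\pm(N_i)$. Then $G^-+G^+\le F$ always, with equality on $\mathcal E$.

\emph{Step 3: concentration.}
Apply Lemma~\ref{lem:monotone} to $G^-$ and to $G^+$, each time with failure probability $e^{-\ell}=\delta/4$. With probability at least $1-\delta$, both bounds and $\mathcal E$ hold, and then
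\[
F=G^-+G^+\le\EE[G^-+G^+]+\alpha\sqrt{2k\ell}\le\EE[F]+\alpha\sqrt{2k\ell}.
\]
Finally, $L\ge\log8>2.07$ gives $\alpha/L^2=1+6/L+1/L^2<4.15<6/\sqrt2$.
\end{proof}

\section{A sharper bound}\label{sec:sharper}

Hoeffding's lemma sees only the range $\alpha$ of each term, although the terms are typically of constant size. Replacing it by a Bernstein-type estimate removes the $\log k$ factors.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that, for all $n$, $k$, and $p$, with probability at least $1-\delta$,
\[
\loss\le\EE[\loss]+C\,\frac{\sqrt{k\log(4/\delta)}+\log(4/\delta)\log\log(4/\delta)}{n}.
\]
\end{theorem}

We need a finer bound on a single term. It is a version of the classical comparison between KL divergence and squared Hellinger distance; the Hellinger distance also plays a part in~\cite{Mourtada}. The proof is in Appendix~\ref{app:term}.

\begin{lemma}\label{lem:term}
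Let $W_i=(1+|\sqrt{N_i}-\sqrt{\lambda_i}|)^2$, and let $\psi(w)=w(3+\log w)$ for $w\ge1$. Then $f_i(N_i)\le\psi(W_i)$ and $\EE[e^{W_i/4}]\le5$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Keep the notation of the previous proof, but truncate at $\alpha=\psi(3L)$. On $\mathcal E$ we have $W_i\le2+2L\le3L$. Since $\psi$ is increasing, Lemma~\ref{lem:term} shows that $F=G^-+G^+$ still holds on $\mathcal E$.

Let $\beta=3+\log(3L)$, and let $Y$ be any one of the variables $g_i^\pm(N_i)$. Then
\[
0\le Y\le\psi(\min(W_i,3L))\le\beta W_i.
\]
We use $\log u\le u-1$, and $e^u-1-u\le u^2e^u/2$ for $u\ge0$. For $0<t\le1/(8\beta)$, these give
\[
\log\EE[e^{t(Y-\EE[Y])}]\le\EE[e^{tY}-1-tY]\le\frac{t^2}2\,\EE\big[\psi(W_i)^2e^{W_i/8}\big]\le vt^2,
\]
where $v\eqdef\frac52\sup_{w\ge1}\psi(w)^2e^{-w/8}$ is a finite absolute constant. Choose $t=\min(\sqrt{\ell/k},1/(8\beta))$. By~\eqref{eq:product} and Markov's inequality, each of the two bounds
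\[
G^\pm-\EE[G^\pm]\le kvt+\ell/t\le(v+1)\sqrt{k\ell}+8\beta\ell
\]
fails with probability at most $e^{-\ell}=\delta/4$. As in Step~3, it follows that $F\le\EE[F]+2(v+1)\sqrt{k\ell}+16\beta\ell$ with probability at least $1-\delta$.

It remains to bound $\beta\ell$. From $L=\ell+\log k$ we get $\log L\le\log\ell+(\log k)/\ell$. Since $\ell\ge\log4>1$,
\[
\beta\ell\le(3+\log3)\ell+\ell\log\ell+\log k=O\big(\ell\log\ell+\sqrt{k\ell}\big).\qedhere
\]
\end{proof}

\begin{remark}
Since $\EE[\loss]\le k/n$ and $2\sqrt{k\ell}\le k+\ell$, Theorem~\ref{thm:sharp} recovers~\cite[Theorem~1]{Mourtada} up to the value of the constant. The lower bound in~\cite[Theorem~2]{Mourtada} shows that the iterated logarithm cannot be dropped. The order $\sqrt k/n$ agrees with the variance lower bound in~\cite[Theorem~3]{CSS}.
\end{remark}

\section{Conclusion}

Outside an event of small probability, and up to a deterministic shift, the KL loss of the Laplace estimator is made of two sums of bounded monotone functions of the counts. Applying Hoeffding's bound to each sum proves the theorem of~\cite{CSS} for all sample sizes and without additive error terms. We have not optimized the constants, and the best constant in Theorem~\ref{thm:sharp} remains to be determined.

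\appendix

\section{Proof of Lemma~\ref{lem:term}}\label{app:term}

This lemma is used only for Theorem~\ref{thm:sharp}. We drop the index $i$ and put $R=|\sqrt N-\sqrt\lambda|$ and $s=\sqrt{\lambda/(N+1)}$. Then
\[
f(N)=(N+1)\,h(s),\qquad h(s)\eqdef2s^2\log s+1-s^2.
\]
If $s\le1$, then $\log s\le s-1$ gives $h(s)\le(s-1)^2(2s+1)\le3(s-1)^2$. If $s>1$, we write $s^2=(s-1)^2+(2s-1)$ and apply $\log s\le s-1$ to the second part only:
\[
h(s)\le2(s-1)^2\log s+2(2s-1)(s-1)+1-s^2=(s-1)^2(3+2\log s).
\]
Moreover,
\[
(N+1)(s-1)^2=(\sqrt\lambda-\sqrt{N+1})^2\le(1+R)^2=W
\qquad\text{and}\qquad
s\le\frac{\sqrt N+R}{\sqrt{N+1}}\le\sqrt W.
\]
As $W\ge1$, both cases give $f(N)\le W(3+\log W)=\psi(W)$.

For the second claim, $W\le2+2R^2$, and $\Pr(R^2>u)\le2e^{-u}$ by Lemma~\ref{lem:tail}. Therefore
\[
\EE[e^{W/4}]\le\sqrt e\;\EE[e^{R^2/2}]
\le\sqrt e\left(1+\int_0^\infty\tfrac12e^{u/2}\cdot2e^{-u}\,du\right)=3\sqrt e<5,
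\]
which completes the proof.\qed

\end{document}
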